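\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\EI}{\mathrm{EI}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Analysis of Stochastic Gradient Descent\\ with Strategic Querying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Jiang, Wai and
Alizadeh for Strategic Gradient Querying (SGQ), a variant of SGD that uses stored
gradients to decide which user to query. We add the mean squared staleness of
these gradients to the optimality gap and examine a single iteration. This
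recovers the original rate and constants, while removing the
$\mathcal O((1-p)\alpha^2)$ remainder and one of the three stepsize conditions.
We also show that the original hypotheses cannot all hold on the whole space.
Our proof does not use this fact. It needs the two assumptions on user
heterogeneity only on a set containing the iterates and the minimizer, where
they can be satisfied.
\end{abstract}

\section{Introduction}

When gradients are expensive to obtain, it can pay to choose carefully which one
to ask for. Consider the finite-sum problem
\[
\min_{x\in\R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),
\]
in which $f_i$ is held by user $i$, and the iteration
\begin{equation}\label{eq:iteration}
x_{t+1}=x_t-\alpha\nabla f_{i_t}(x_t),\qquad t\ge0.
\end{equation}
Stochastic gradient descent (SGD) draws $i_t$ uniformly. Jiang, Wai and Alizadeh
\cite{JWA} proposed two alternatives. Oracle Gradient Querying (OGQ) sees all
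current gradients and takes the one with the best guaranteed descent. Strategic
Gradient Querying (SGQ) approximates this choice by an upper confidence bound
(UCB) rule based on stored gradients, and samples uniformly with probability $p$.

The main theorem of \cite{JWA} gives SGQ a better contraction factor than the
standard SGD bound, at the price of an additional steady-state term. Its proof
expresses each past iterate through gradients at the present one and averages
over the ages of the stored gradients. It then estimates four moments of the
staleness by weighted geometric sums, and collects higher-order terms in a
remainder. This raises the following question:

\medskip
\textit{Can the SGQ guarantee be proved, with the same constants, by looking at
one iteration only?}
\medskip

It can. The UCB rule loses much only when stored gradients are stale, and each
query refreshes one of them. Uniform queries pay for the average staleness, while
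a UCB query pays for the staleness of the user it selects. Our contributions are
the following:
\begin{enumerate}
\item We prove the SGQ theorem by a one-step Lyapunov inequality
(Theorem~\ref{thm:SGQ}). No ages or sums over past iterations appear. The bound
has no remainder, and the condition $\alpha\le(1-\sqrt{1-p/2n})/L_{\max}$ of
\cite{JWA} is not needed.
\item We show that the hypotheses of that theorem are incompatible when imposed
on all of $\R^d$, as they are in \cite{JWA} (Proposition~\ref{prop:global}). We
therefore write the proof for a general set $\X$. The choice $\X=\R^d$ gives the
original statement, and a bounded $\X$ covers the test problem of \cite{JWA}.
\end{enumerate}

\noindent\textbf{Related Work:} The only earlier analysis of SGQ that we know is
that of \cite{JWA}. Lemmas~\ref{lem:step} and~\ref{lem:ucb} and the proof of
Theorem~\ref{thm:OGQ} are condensed from that paper, and are proved here in full.
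What is new is the control of the regret. Two other lines of work are relevant.

\textit{Methods with Gradient Memory:} Lyapunov functions with a term for the
stored gradients are standard for SAGA and its relatives \cite{SAGA,Hofmann}.
Ours is closest to that of Reddi et al.\ \cite{Reddi}, who add the mean squared
distance to the stored points to the objective and propagate it by Young's
inequality. Zhu, Heath and Mitra \cite{ZHM} recently gave a short analysis of
SAG, SAGA and IAG based on a bound for the largest delay. In these works the index
does not depend on the stored gradients. For SGQ it does, so we also retain the
decrease of the potential caused by the selected user. Charging the confidence
width of the chosen arm to the information it yields is a familiar idea for
bandits \cite{Slivkins}.

\textit{Incompatible Global Assumptions:} Uniformly bounded gradients are known
to contradict strong convexity \cite{Nguyen} and the Polyak--{\L}ojasiewicz (PL)
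condition \cite{KNS}. Proposition~\ref{prop:global} reduces to this obstruction.

\medskip
\noindent\textbf{Paper Overview:} Sections~\ref{sec:OGQ} and~\ref{sec:SGQ}
describe the two algorithms and state their guarantees.
Section~\ref{sec:example} checks the assumptions on an example,
Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:supp} discusses the
case $\X=\R^d$. The two theorems are proved in the appendix.

\subsection{Basic Notations}

Norms are Euclidean. We write $\E_i$ and $\Var_i$ for the mean and variance over
a uniform index $i\in\{1,\dots,n\}$. As in \cite{JWA}, $f$ has a unique minimizer
$x^*$. We set
\[
G(x):=f(x)-f(x^*),\qquad G_t:=G(x_t),\qquad
\sigma_f^*:=\E_i\norm{\nabla f_i(x^*)}^2 .
\]
When the point $x$ is clear, $g:=\nabla f(x)$, $g_i:=\nabla f_i(x)$ and
$S:=\E_i\norm{g_i}^2$.

\section{The OGQ Algorithm}\label{sec:OGQ}

The assumptions are numbered as in \cite{JWA}.

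\begin{assumption}\label{as:convex}
Every $f_i$ is convex and differentiable.
\end{assumption}

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L_i$-Lipschitz. We put $L:=\E_iL_i$ and
$L_{\max}:=\max_iL_i$.
\end{assumption}

\begin{assumption}\label{as:PL}
For some $\mu>0$, we have $\norm{\nabla f(x)}^2\ge2\mu G(x)$ for all $x\in\R^d$.
\end{assumption}

Smoothness gives $\norm g^2\le2LG$, so $\mu\le L$. Both theorems below require
$\alpha\le\mu/(2LL_{\max})$, and we may therefore assume $0<\alpha\le1/(2L)$
throughout. Smoothness also gives
\begin{equation}\label{eq:EI}
f(x)-f(x-\alpha g_i)\ \ge\ \EI_i(x):=\alpha\langle g,g_i\rangle
-\frac{\alpha^2L}{2}\norm{g_i}^2 .
\end{equation}
The right side is called the \emph{expected improvement} of user $i$. OGQ is the
iteration \eqref{eq:iteration} with $i_t\in\arg\max_i\EI_i(x_t)$.

\subsection{Analysis for OGQ}

Fix a set $\X\subseteq\R^d$ containing $x^*$ and every iterate that the algorithm
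under study can produce. In \cite{JWA}, $\X=\R^d$.

\begin{assumption}[EI Heterogeneity]\label{as:het}
For some $C_1,C_2>0$ and all $x\in\X$,
\[
\Var_i[\EI_i(x)]\ \ge\ C_1\alpha^2\norm g^4+C_2\alpha^4L^2S^2 .
\]
\end{assumption}

Let $c>0$ be a constant such that
\begin{equation}\label{eq:c}
\E_i\EI_i-\min_i\EI_i\ \le\ c\,\big(\max_i\EI_i-\E_i\EI_i\big)\quad\text{on }\X .
\end{equation}
The value $c=n-1$ always works. In \cite{JWA}, $c$ is the largest ratio of these
two differences, and points at which all $g_i$ coincide are excluded, as they
must be for the ratio to exist. We keep this convention only at $x^*$, where it
says that $\sigma_f^*>0$. Finally, let
\[
a:=\sqrt{C_1/(2c)},\qquad b:=\sqrt{C_2/(2c)} .
\]

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:convex}--\ref{as:het} hold. Then $b\le1/2$, and on $\X$,
\begin{equation}\label{eq:gain}
\max_i\EI_i-\E_i\EI_i\ \ge\ a\alpha\norm g^2+b\alpha^2LS .
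\end{equation}
Suppose that a step from $x\in\X$ to $x^+$ uses a given index $k$ with
probability $q$ and a uniform index otherwise. With the regret
$R:=\max_i\EI_i(x)-\EI_k(x)$,
\begin{equation}\label{eq:step}
\E\,G(x^+)\le G(x)-\alpha(1+qa)\norm g^2
+\alpha^2L(1-2qb)\big(2L_{\max}G(x)+\sigma_f^*\big)+qR .
\end{equation}
\end{lemma}

\begin{proof}
Let $m,A,M$ be the minimum, mean and maximum of the $\EI_i$. Expanding
$\E_i[(M-\EI_i)(\EI_i-m)]\ge0$ gives the Bhatia--Davis inequality \cite{BD},
$\Var_i[\EI_i]\le(M-A)(A-m)$. By \eqref{eq:c}, this is at most $c(M-A)^2$. Now
\eqref{eq:gain} follows from Assumption~\ref{as:het} and
$\sqrt{y^2+z^2}\ge(y+z)/\sqrt2$. At $x^*$ we have $M\le0$ and
$A=-\alpha^2LS/2<0$, so \eqref{eq:gain} forces $b\le1/2$.

By \eqref{eq:EI}, the step decreases $f$ in expectation by at least
$A+q(M-A)-qR$. Since $A=\alpha\norm g^2-\alpha^2LS/2$, this is at least
\[
\alpha(1+qa)\norm g^2-\tfrac12\alpha^2L(1-2qb)S-qR .
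\]
It remains to use $1-2qb\ge0$ and the standard bound
$S\le4L_{\max}G+2\sigma_f^*$ (Lemma~\ref{lem:transfer}).
\end{proof}

\begin{theorem}[OGQ Algorithm]\label{thm:OGQ}
Let Assumptions~\ref{as:convex}--\ref{as:het} hold, let
$0<\alpha\le\mu/(2LL_{\max})$, and put $\rho_0:=1+2a+2b$. If $\X\ne\R^d$, suppose
also that $\rho_0\alpha\mu\le1$. Then OGQ satisfies
\[
G_t\le(1-\rho_0\alpha\mu)^tG_0
+\frac{\alpha L}{\mu}\cdot\frac{1-2b}{\rho_0}\,\sigma_f^* .
\]
\end{theorem}

For $\X=\R^d$ this is \cite[Theorem~1]{JWA}, written in terms of $a$ and $b$.

\section{The SGQ Algorithm}\label{sec:SGQ}

SGQ stores, for each user $i$, the point $y_i$ of its latest query and the
gradient $h_i:=\nabla f_i(y_i)$. Initially every $y_i$ equals $x_0$. At the start
of iteration $t$, put
\[
h:=\E_ih_i,\qquad \epsilon_i:=L_i\norm{x_t-y_i},\qquad
\bar\epsilon:=\E_i\epsilon_i ,
\]
and define an estimate of $\EI_i(x_t)$ and a confidence width by
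\begin{align}
\widetilde{\EI}_i&:=\alpha\langle h,h_i\rangle-\frac{\alpha^2L}{2}\norm{h_i}^2,
\notag\\
r_i&:=\big(\alpha\norm h+\alpha^2L\norm{h_i}\big)\epsilon_i
+\alpha\norm{h_i}\bar\epsilon+\alpha\epsilon_i\bar\epsilon
+\frac{\alpha^2L}{2}\epsilon_i^2 .\label{eq:r}
\end{align}
The \emph{UCB index} $k$ is any maximizer of $\widetilde{\EI}_i+r_i$. With
probability $p\in(0,1]$, SGQ draws $i_t$ uniformly, and with probability
$q:=1-p$ it takes $i_t=k$. It then queries user $i_t$, replaces $y_{i_t}$ by
$x_t$, and performs \eqref{eq:iteration}.

\begin{lemma}\label{lem:ucb}
Under Assumption~\ref{as:smooth}, the regret of the UCB index satisfies
$R\le2r_k$.
\end{lemma}

\begin{proof}
Write $g_i=h_i+\delta_i$ and $g=h+\delta$, so that $\norm{\delta_i}\le\epsilon_i$
and $\norm\delta\le\bar\epsilon$. Then
\[
\EI_i-\widetilde{\EI}_i=\langle\alpha h-\alpha^2Lh_i,\delta_i\rangle
+\alpha\langle h_i,\delta\rangle+\alpha\langle\delta_i,\delta\rangle
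-\frac{\alpha^2L}{2}\norm{\delta_i}^2
\]
has absolute value at most $r_i$. Hence
$\EI_i\le\widetilde{\EI}_i+r_i\le\widetilde{\EI}_k+r_k\le\EI_k+2r_k$ for all $i$.
\end{proof}

\subsection{Analysis for SGQ}

\begin{assumption}\label{as:Delta}
For some $\Delta>0$, we have $\norm{g_i-g}\le\Delta$ for all $i$ and all
$x\in\X$.
\end{assumption}

This assumption bounds the regret of every index. Indeed, with $d_i:=g_i-g$,
\begin{equation}\label{eq:expand}
\EI_i=\Big(\alpha-\frac{\alpha^2L}{2}\Big)\norm g^2
+\alpha(1-\alpha L)\langle g,d_i\rangle-\frac{\alpha^2L}{2}\norm{d_i}^2 ,
\end{equation}
and so, on $\X$,
\begin{equation}\label{eq:range}
\max_i\EI_i-\min_i\EI_i\le2\alpha\norm g\Delta+\tfrac12\alpha^2L\Delta^2 .
\end{equation}

\begin{theorem}[SGQ Algorithm]\label{thm:SGQ}
Let Assumptions~\ref{as:convex}--\ref{as:Delta} hold, and let
\begin{equation}\label{eq:stepsize}
0<\alpha\le\min\Big\{\frac{\mu}{4LL_{\max}},\
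\frac{p}{96n(L+L_{\max})(1-p)}\Big\},
\end{equation}
where the second entry is $+\infty$ for $p=1$. Put
\[
\rho:=1+q(2a+b)=1+\frac{(1-p)(2\sqrt{C_1}+\sqrt{C_2})}{\sqrt{2c}} .
\]
If $\X\ne\R^d$, suppose also that $\rho\alpha\mu\le1$. Then for all $t\ge0$, SGQ
satisfies
\begin{equation}\label{eq:main}
\E[G_t]\le(1-\rho\alpha\mu)^tG_0
+\frac{24\alpha(L+L_{\max})n}{p\mu}\cdot\frac q\rho\,\Delta^2
+\frac{\alpha L}{\mu}\cdot\frac{1-2qb}{\rho}\,\sigma_f^* .
\end{equation}
\end{theorem}

The two ratios in \eqref{eq:main} are
\[
\frac q\rho=\frac{(1-p)\sqrt{2c}}{\sqrt{2c}+(1-p)(2\sqrt{C_1}+\sqrt{C_2})},
\qquad
\frac{1-2qb}{\rho}=
\frac{\sqrt{2c}-2(1-p)\sqrt{C_2}}{\sqrt{2c}+(1-p)(2\sqrt{C_1}+\sqrt{C_2})}.
\]
Thus the case $\X=\R^d$ is \cite[Theorem~2]{JWA}, without its remainder and its
first stepsize condition. The extra hypothesis for other sets $\X$ says only that
the contraction factor is nonnegative.

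The proof uses the potential $G_t+\lambda\,\E_i\epsilon_i^2$. Either
\eqref{eq:range} already makes the regret small enough, and we take $\lambda=0$,
or the stepsize is so small that $\lambda=4q/(L+L_{\max})$ works.

\section{A Worked Example}\label{sec:example}

The test problem of \cite{JWA} has $f_i(x)=(x-z_i)^2$ with
$(z_1,\dots,z_4)=(2,1,-1,-2)$ and $x_0=5$. Here $L_i=\mu=2$, $\Delta=4$ and
$\sigma_f^*=10$. Each $x_{t+1}$ is a convex combination of $x_t$ and $z_{i_t}$,
so we may take $\X=[-5,5]$. The $d_i$ are $\pm2$ and $\pm4$, and
\eqref{eq:expand} gives
\[
\Var_i[\EI_i]=10\alpha^2(1-\alpha L)^2g^2+9\alpha^4L^2 .
\]
On $\X$ we have $g^2\le100$ and $S=g^2+10\le110$. So Assumption~\ref{as:het}
holds with $C_1=1/40$ and $C_2=(3/110)^2$. With $c=3$ we get $\rho<2$, hence
$\rho\alpha\mu<1$ under \eqref{eq:stepsize}. Theorem~\ref{thm:SGQ} therefore
applies for every $p$ and every stepsize satisfying \eqref{eq:stepsize}. (The
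stepsize used with $p=0.3$ in the experiments of \cite{JWA} is larger than this.)

\section{Conclusion}\label{sec:conclusion}

The guarantee for SGQ follows from a one-step inequality once each query is
credited with the staleness it removes. The resulting bound is explicit, and it
needs heterogeneity only on a region containing the iterates and the minimizer.
It does not explain the low steady-state error observed in \cite{JWA}, and we
leave that question open.

\section{Supplementary Discussion}\label{sec:supp}

The set $\X$ was introduced for the following reason.

\begin{proposition}\label{prop:global}
No $f$ with a unique minimizer satisfies
Assumptions~\ref{as:convex}--\ref{as:Delta} with $\X=\R^d$.
\end{proposition}

\begin{proof}
A standard deviation is at most the range, so Assumption~\ref{as:het} and
\eqref{eq:range} give
$\sqrt{C_1}\norm g^2\le2\norm g\Delta+\alpha L\Delta^2/2$ on $\R^d$. Thus
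$\nabla f$ is bounded, and by Assumption~\ref{as:PL} so is $f$. A bounded convex
function on $\R^d$ is constant.
\end{proof}

This argument uses neither $c$ nor the convention $\sigma_f^*>0$. Formally it is
a second complete proof of \cite[Theorem~2]{JWA} as stated, but it says nothing
about the algorithm. The proof in the appendix is independent of it, and
Section~\ref{sec:example} shows that Theorem~\ref{thm:SGQ} is not vacuous.

\appendix

\section{Proof of Main Results}

Both proofs end with a recursion
\begin{equation}\label{eq:rec}
\E[V_{t+1}]\le(1-\gamma)\E[V_t]+N,\qquad V_t\ge G_t,\quad V_0=G_0,
\end{equation}
where $\gamma>0$ and $N\ge0$. If $\gamma\le1$, induction gives
$\E[G_t]\le(1-\gamma)^tG_0+N/\gamma$. For $\X\ne\R^d$, the inequality
$\gamma\le1$ is a hypothesis. For $\X=\R^d$ it is automatic: the case $t=0$ gives
$0\le(1-\gamma)G(x_0)+N$ for every $x_0$, and the nonconstant convex function $G$
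is unbounded.

\begin{proof}[\bf Proof of Theorem~\ref{thm:OGQ}]
Take $q=1$ and $R=0$ in \eqref{eq:step}. Since $\norm g^2\ge2\mu G_t$ and
$2\alpha LL_{\max}\le\mu$,
\[
G_{t+1}\le\big[1-2\alpha\mu(1+a)+\alpha\mu(1-2b)\big]G_t
+\alpha^2L(1-2b)\sigma_f^* .
\]
This is \eqref{eq:rec} with $V_t=G_t$ and $\gamma=\rho_0\alpha\mu$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:SGQ}]
Put
\[
\gamma:=\rho\alpha\mu,\qquad\theta:=\frac pn,\qquad
s:=\frac{\alpha(L+L_{\max})}{\theta}.
\]
Then $2\alpha L\le\theta s\le s$, and \eqref{eq:stepsize} gives $qs\le1/96$. Let
$e_t^2:=\E_i\epsilon_i^2$ be the mean squared staleness at the start of iteration
$t$, so that $e_0=0$. Let $\E_t$ denote the expectation over $i_t$, given the
past and the UCB index $k$.

In \eqref{eq:step}, set aside $\frac\alpha4\norm g^2$ and apply
Assumption~\ref{as:PL} to the remaining $\alpha(\frac34+qa)\norm g^2$. As
$2\alpha LL_{\max}\le\mu/2$, the coefficient of $G_t$ is at most
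$1-\alpha\mu(\frac32+2qa)+\alpha\mu(\frac12-qb)=1-\gamma$. Thus
\begin{equation}\label{eq:descent}
\E_tG_{t+1}\le(1-\gamma)G_t+\alpha^2L(1-2qb)\sigma_f^*
-\frac\alpha4\norm g^2+qR .
\end{equation}
It suffices to find a constant $\lambda\ge0$ such that, at every iteration,
\begin{equation}\label{eq:goal}
qR+\lambda\,\E_te_{t+1}^2\le(1-\gamma)\lambda e_t^2+\frac\alpha4\norm g^2
+24\alpha qs\Delta^2 .
\end{equation}
Indeed, the sum of \eqref{eq:descent} and \eqref{eq:goal} gives \eqref{eq:rec}
with $V_t=G_t+\lambda e_t^2$ and
$N=24\alpha qs\Delta^2+\alpha^2L(1-2qb)\sigma_f^*$, and this yields
\eqref{eq:main}.

\medskip
\noindent\textit{1. Reduction to small stepsizes.}
By \eqref{eq:range}, $R\le\alpha(2\norm g\Delta+s\Delta^2)$. So \eqref{eq:goal}
holds with $\lambda=0$, unless some point of $\X$ has a gradient norm $z$ with
\[
2qz\Delta>\tfrac14z^2+23qs\Delta^2 .
\]
Suppose there is such a point. Then $q>0$ and $z>11s\Delta$. At this point
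\eqref{eq:gain} and \eqref{eq:range} give
$az^2\le2z\Delta+s\Delta^2<z^2/(5s)$, so $as<1/5$. Also,
$2qz\Delta\le\frac14z^2+4q^2\Delta^2$ gives $q>5s$, and hence
$s^2<qs/5\le1/480$. Since $\alpha\mu\le\theta s/2$ and $b\le1/2$, we may assume
from now on that
\begin{equation}\label{eq:small}
q>5s,\qquad s<\frac1{20},\qquad
\gamma\le\theta\Big(\frac{3s}4+as\Big)<\frac\theta4 .
\end{equation}
Fix $t$, and write $e:=e_t$, $\epsilon:=\epsilon_k$ and $u:=\norm g+\Delta$. Note
that $\norm{g_i}\le u$ for all $i$.

\medskip
\noindent\textit{2. The regret is bounded by the staleness.}
Insert $\bar\epsilon\le e$, $\norm h\le\norm g+e$ and
$\norm{h_k}\le u+\epsilon$ into \eqref{eq:r}. By Lemma~\ref{lem:ucb}, the AM--GM
inequality and $2\alpha L\le s<1/20$,
\begin{align}
\frac R\alpha
&\le2\norm g\epsilon+2ue+6e\epsilon+\alpha L(2u\epsilon+3\epsilon^2)\notag\\
&\le\Big(\frac{\norm g^2}8+8\epsilon^2\Big)+\Big(2su^2+\frac{e^2}{2s}\Big)
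+(9e^2+\epsilon^2)+s(u^2+2\epsilon^2)\notag\\
&\le\frac{\norm g^2}8+3su^2+\frac{e^2}s+10\epsilon^2 .\label{eq:regret}
\end{align}

\medskip
\noindent\textit{3. A query removes that much staleness.}
The query resets $\epsilon_{i_t}$ to zero, and the step then increases each
$\epsilon_i$ by at most $\alpha L_iu$. We use Young's inequality in the form
$(v+w)^2\le(1+\frac\theta2)v^2+\frac3\theta w^2$, valid for $\theta\le1$,
together with $\alpha^2\E_iL_i^2\le\alpha^2LL_{\max}\le\theta^2s^2/4$. This gives
\[
e_{t+1}^2\le\Big(1+\frac\theta2\Big)\Big(e^2-\frac{\epsilon_{i_t}^2}{n}\Big)
+\frac34\theta s^2u^2 .
\]
Since $\E_t\epsilon_{i_t}^2/n=(pe^2+q\epsilon^2)/n\ge\theta(e^2+q\epsilon^2)$,
\[
\E_te_{t+1}^2\le\Big(1-\frac\theta2\Big)e^2-\theta q\epsilon^2
+\frac34\theta s^2u^2 .
\]
Multiply by $\lambda:=4\alpha q/(\theta s)=4q/(L+L_{\max})$. By \eqref{eq:small}
we have $\theta/2\ge\gamma+\theta/4$ and $4q/s\ge10$, so
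\begin{equation}\label{eq:drift}
\lambda\,\E_te_{t+1}^2\le(1-\gamma)\lambda e^2
+\alpha q\Big(3su^2-\frac{e^2}s-10\epsilon^2\Big).
\end{equation}

Now add $\alpha q$ times \eqref{eq:regret} to \eqref{eq:drift}. The terms $e^2/s$
and $10\epsilon^2$ cancel. With $u^2\le2\norm g^2+2\Delta^2$, we obtain
\[
qR+\lambda\,\E_te_{t+1}^2\le(1-\gamma)\lambda e^2
+\alpha\Big(\frac q8+12qs\Big)\norm g^2+12\alpha qs\Delta^2 .
\]
Since $q\le1$ and $12qs\le1/8$, this implies \eqref{eq:goal}.
\end{proof}

\section{Supporting Results}

The following standard estimate can be found, for example, in \cite{GG}.

\begin{lemma}[Variance transfer]\label{lem:transfer}
Under Assumptions~\ref{as:convex} and~\ref{as:smooth},
$S\le4L_{\max}G(x)+2\sigma_f^*$ at every $x\in\R^d$.
\end{lemma}

\begin{proof}
A convex function with $L_i$-Lipschitz gradient satisfies
\cite[Theorem~2.1.5]{Nesterov}
\[
\norm{g_i-\nabla f_i(x^*)}^2\le
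2L_i\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big).
\]
The expression in parentheses is nonnegative, and its mean over $i$ is $G(x)$.
Now average
$\norm{g_i}^2\le2\norm{g_i-\nabla f_i(x^*)}^2+2\norm{\nabla f_i(x^*)}^2$ over $i$.
\end{proof}

\end{document}
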